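\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textsc{#1:}\ }

\begin{document}

\title[Cube-Root First Steps]{Cube-Root First Steps in Single-Index Models: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theorem 1 of Song (2013) states that estimating a single index at the cube-root rate leaves the limit distribution of a semiparametric second step estimator unchanged. We show by a bivariate counterexample that the theorem is false as stated, and we prove a corrected version. We keep the original moment and bandwidth conditions, and add a Lipschitz condition on the regressions given the index, together with two minor regularity conditions. The first step is then negligible if the population functional changes by $o(|\theta-\theta_0|^{3/2})$ near the true index. Under a rank condition, this flatness is also necessary for every cube-root consistent first step to be negligible. The proof rests on one linearization and on the empirical process of half-spaces.

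\medskip\noindent\textsc{Key words.} Generated regressors; cube-root asymptotics; symmetrized nearest neighbors; induced order statistics; matching estimators
\end{abstract}

\maketitle

\section{Introduction}

Selection corrections and matching estimators are often computed in two steps. One estimates an index $X^\top\theta_0$, and then averages a nonparametric regression on the fitted index. If the first step uses the maximum score method, its error is of order $n^{-1/3}$ (Kim and Pollard (1990)). Root-$n$ inference then requires the second step to be insensitive to that error.

Song (2013, Theorem 1) asserts that regularity conditions alone guarantee this insensitivity.\footnote{All statements and numbers attributed to that paper refer to the arXiv version dated July 22, 2013. We have not compared it with the journal version.} The aim of the present paper was to simplify the proof. This cannot be done at full strength, because \emph{the theorem is false}. We give a model that satisfies all of its assumptions, in which the second step is only cube-root consistent. In the same model a root-$n$ first step multiplies the asymptotic variance by four. The argument fails at Song's Lemma A1, which claims that the population functional always changes by $O(|\theta-\theta_0|^2)$.\footnote{That lemma is deduced from Song (2012), which we have not examined. Our example contradicts the lemma directly.}

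Our main positive result is a corrected theorem with a short proof. Under an added regularity condition, Assumption L below, the first step moves the sample functional by the same amount as the population functional, up to $o_P(n^{-1/2})$. Song's conclusion follows when the population functional is sufficiently flat at $\theta_0$. Under a rank condition, no weaker flatness will do. We retain Song's estimator, his fourth moment condition, his whole range of bandwidths, and arbitrary dependence between the first step and the sample.

The original argument uses entropy bounds for classes of conditional expectations, a Taylor expansion of the kernel in the estimated ranks, and maximal inequalities for degenerate $U$-processes. Ours uses none of these, and never computes the smoothing bias. It cites only textbook facts about empirical processes.

The closest earlier work concerns generated regressors. Hahn and Ridder (2013), using the method of Newey (1994), derive the contribution of an estimated conditioning variable to the influence function. The derivative in our Proposition 1 is a form of their calculation, and we claim no novelty for it. The first step also enters the variance in the selection model of Newey (2009). These results point to the failure of Song's theorem, although we know of no earlier counterexample under its assumptions. Mammen, Rothe and Schienle (2012, 2016) and Escanciano, Jacho-Ch\'avez and Lewbel (2014) obtain stochastic expansions for more general first steps, using empirical processes over infinite dimensional classes. Escanciano and P\'erez-Izquierdo (2023) remove the first step effect by modifying the moment condition.

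The ingredients of our proof are classical. Partial sums of induced order statistics go back to Bhattacharya (1974), and our representation of them follows Bahadur (1966). The idea of bounding a kernel estimator through the empirical distribution function and its oscillations is found in Nadaraya (1965) and Stute (1982).

Section 2 sets out the problem, two examples, and the plan of the proof. Section 3 states the results and returns to the examples. Section 4 concludes, and the Appendix contains the proofs.

\section{The Setting, Examples, and the Main Idea}

\subsection{The Setting}

We observe an i.i.d.\ sample of $(X,W,S,D)$, where $X\in\R^d$ and $W$ are vectors, $S$ is a matrix, and $D\in\{0,1\}$. Throughout, $\theta$ ranges over a neighborhood of $\theta_0$ on which the CDF $F_\theta$ of $X^\top\theta$ is continuous. Thus $U_\theta=F_\theta(X^\top\theta)$ is uniform on $[0,1]$. A subscript $0$ on a quantity indexed by $\theta$ stands for $\theta_0$, and $|\cdot|$ is the Euclidean norm. For known maps $\varphi$ and $H$ and an auxiliary parameter $b_0$, put
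\begin{gather*}
\mu_\theta(u)=\E[W\mid U_\theta=u,D=1],\qquad
a(\theta)=\E[S\varphi(\mu_\theta(U_\theta))\mid D=1],\\
\beta_0=H(a(\theta_0),b_0).
\end{gather*}

Let $\hat F_\theta$ be the empirical CDF of the $X_i^\top\theta$, let $\hat U_{\theta,i}=\hat F_\theta(X_i^\top\theta)$, and let $K_h=K(\cdot/h)/h$. The second step uses the symmetrized nearest neighbor smoother of Yang (1981):
\[
\hat\mu_\theta(u)=\frac{\sum_iD_iW_iK_h(\hat U_{\theta,i}-u)}{\sum_iD_iK_h(\hat U_{\theta,i}-u)},\qquad
\hat a(\theta)=\frac{\sum_iD_iS_i\varphi(\hat\mu_\theta(\hat U_{\theta,i}))}{\sum_iD_i}.
\]
The feasible and infeasible estimators are
\[
\hat\beta=H(\hat a(\hat\theta),\hat b)\qquad\text{and}\qquad\tilde\beta=H(\hat a(\theta_0),\hat b).
\]
The question is whether
\begin{equation}\label{oracle}
\sqrt n(\tilde\beta-\beta_0)\dto N(0,V)
\end{equation}
implies
\begin{equation}\label{goal}
\sqrt n(\hat\beta-\beta_0)\dto N(0,V).
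\end{equation}

\subsection{Examples}

In both examples $\theta_0=(1,0)^\top$, and $X=(X^{(1)},X^{(2)})^\top$ consists of the first two coordinates of a uniform point on the unit sphere in $\R^3$. For $\theta=|\theta|(\cos\alpha,\sin\alpha)^\top$, define rotated coordinates $(R,Q)$ by
\begin{equation}\label{rot}
X^{(1)}=R\cos\alpha-Q\sin\alpha,\qquad X^{(2)}=R\sin\alpha+Q\cos\alpha .
\end{equation}
Then $X^\top\theta=|\theta|R$, and $(R,Q)$ has the law of $X$. By Archimedes' theorem $R$ is uniform on $[-1,1]$. Given $R$, the other two coordinates are uniform on a circle. Hence
\begin{equation}\label{sphere}
\begin{gathered}
U_\theta=(R+1)/2,\qquad \E[Q\mid R]=0,\qquad \E[Q^2\mid R]=(1-R^2)/2,\\
\E R^2=1/3,\qquad \E R^2Q^2=1/15.
\end{gathered}
\end{equation}

\subsubsection{Example 1: A Linear Functional}

Take $D=1$, $W=X^{(1)}$, $S=X^{(2)}$, $\varphi(w)=w$, $H(a,b)=a$, and $\hat b=b_0=0$. By (\ref{rot}) and (\ref{sphere}),
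\begin{equation}\label{slope}
\mu_\theta(u)=(2u-1)\cos\alpha,\qquad
a(\theta)=\frac{\sin\alpha\cos\alpha}{3}=\frac{\theta_1\theta_2}{3|\theta|^2}.
\end{equation}
So $\beta_0=0$, and $a$ has a nonzero derivative at $\theta_0$. This contradicts the quadratic bound in Song's Lemma A1.

\subsubsection{Example 2: Single-Index Matching}

Let $T$ be a treatment indicator and $Y$ the observed outcome. Song's matching estimator of the effect on the treated corresponds to $D=1$, $S=T$,
\[
W=(Y(1-T),T)^\top,\quad \varphi(x,z)=\frac{x}{1-z},\quad H(a,b)=b_1-b_2a,
\]
with $\hat b$ the sample analogue of $b_0=(\E[Y\mid T=1],1/\E T)$. We consider the design $T=1\{X^{(1)}\ge\varepsilon\}$, where $\varepsilon$ is uniform on $[-2,2]$ and independent of $X$, and both potential outcomes equal $X^{(2)}$. The propensity score $(2+X^{(1)})/4$ lies in $[1/4,3/4]$, the error has median zero, and $\E[X^{(2)}\mid U_0,T]=0$. Thus Song's identifying Assumption SM0 holds.

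\subsection{An Outline of the Main Idea}

Stack the data as $Z=(D,DW,DS)$, and write $z=(z^D,z^W,z^S)$ for vectors of this shape. Define
\begin{equation}\label{measures}
\begin{gathered}
g_\theta(u)=\E[Z\mid U_\theta=u],\qquad G_\theta(du)=g_\theta(u)\,du,\\
\hat G_\theta=\frac1n\sum_{i=1}^nZ_i\,\delta_{\hat U_{\theta,i}},
\end{gathered}
\end{equation}
where $g_\theta=0$ outside $[0,1]$ and $\delta_u$ is the unit mass at $u$. The statistic $\hat a(\theta)$ is a functional of the vector measure $\hat G_\theta$, and the functional itself does not involve $\theta$. We linearize it at the single measure $G_0$, for all nearby $\theta$ at once. The constant term carries the smoothing bias and cancels from $\hat a(\theta)-\hat a(\theta_0)$. In the linear term, the sampling errors at $\theta$ and $\theta_0$ cancel up to $o_P(n^{-1/2})$. What remains is $a(\theta)-a(\theta_0)$, with an error of order $hn^{-1/3}$. The bandwidth condition makes this error negligible.

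\section{Asymptotic Theory}

\subsection{General Results}

We first restate Song's assumptions, with his labels. Here $X=(X_1,X_2)$ has a continuous part $X_1$ and a finitely valued part $X_2$, which may be absent. The support of $X1\{X_2=x_m,D=1\}$ is denoted by $\mathcal S_m$.

\head{Assumption C1} (i) $P\{D=1\mid U_0=u\}$ is bounded away from zero on $[0,1]$.

\noindent(ii) Uniformly over $\theta$ in a ball around $\theta_0$, the density of $X^\top\theta$ given $D=1$ is bounded, and is bounded away from zero inside its support. For each $m$, the values $x^\top\theta$ with $\theta$ in this ball and $x\in\mathcal S_m$ form a bounded interval.

\head{Assumption C2} $\hat\theta-\theta_0=O_P(n^{-1/3})$.

\head{Assumption C3} (i) $K$ is a bounded symmetric probability density with compact support, and has two bounded continuous derivatives inside its support.

\noindent(ii) $n^{1/2}h^3\to0$ and $n^{-1/2}h^{-2}\log(1/h)\to0$.

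\head{Assumption G1} (i) $\E[|W|^4+|S|^4\mid X]$ is bounded.

\noindent(ii) The map $\varphi$ is $C^2$ inside the support of $\E[W\mid X]$, with derivatives bounded on that support. The derivative $\partial H/\partial a$ exists near $(a(\theta_0),b_0)$ and is continuous at that point. Its value there is denoted by $H_1$.

\noindent(iii) $\hat b\to b_0$ in probability.

\head{Assumption G2} (i) The regressions of $S$ and $W$ on $X_1$, given $X_2=x_m$ and $D=1$, are Lipschitz.

\noindent(ii) $\E[W\mid U_\theta=\cdot\,]$ is $C^2$, with derivatives bounded uniformly over $\theta$ near $\theta_0$.

\medskip
Song's theorem says that, under these assumptions, (\ref{oracle}) with $V$ positive definite implies (\ref{goal}). The following result refutes it.

\head{Theorem 1} {\itshape In Example 1, take any Lipschitz kernel and any bandwidth satisfying C3. Then C1, G1 and G2 hold, and (\ref{oracle}) holds with $V=1/15$. Each of the following first steps satisfies C2, and for each of them (\ref{goal}) fails.

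\noindent{\upshape(i)} If $\hat\theta=(\cos n^{-1/3},\sin n^{-1/3})^\top$, then $n^{1/3}(\hat\beta-\beta_0)\to1/3$ in probability.

\noindent{\upshape(ii)} If $\hat\theta$ is the moment estimator $3k^{-1}\sum_{i\le k}X_iW_i$, then
\begin{align*}
n^{1/3}(\hat\beta-\beta_0)&\dto N(0,1/15)&&\text{when }k=\lceil n^{2/3}\rceil,\\
n^{1/2}(\hat\beta-\beta_0)&\dto N(0,4/15)&&\text{when }k=n.
\end{align*}}

For the corrected theorem we drop C1(ii) and G2, and add the following condition on the functions $g_\theta$ in (\ref{measures}).

\head{Assumption L} (i) $g_0$ is Lipschitz on $[0,1]$.

\noindent(ii) For some $C$, $\sup_{u\in[0,1]}|g_\theta(u)-g_0(u)|\le C|\theta-\theta_0|$ for all $\theta$ near $\theta_0$.

\noindent(iii) $K$ has bounded variation, and $\varphi$ is $C^2$ on an open set containing $\mu_0([0,1])$.

\medskip
Part (iii) is minor. Bounded variation follows from C3(i) whenever the support of $K$ is an interval, so the uniform kernel is allowed. The open set ensures that $\varphi$ can be expanded at $\hat\mu_\theta$. Parts (i) and (ii) are real additions to Song's list, although they require no second derivatives. A condition in the spirit of (ii) appears in Mammen, Rothe and Schienle (2012, Assumption 4).

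We call $a$ \emph{flat} at $\theta_0$ if
\begin{equation}\label{flat}
a(\theta)-a(\theta_0)=o(|\theta-\theta_0|^{3/2})\qquad\text{as }\theta\to\theta_0 .
\end{equation}

\head{Theorem 2} {\itshape Let C1(i), C2, C3, G1 and L hold.

\noindent{\upshape(i)} We have
\begin{align}
\hat a(\hat\theta)-\hat a(\theta_0)&=a(\hat\theta)-a(\theta_0)+o_P(n^{-1/2}),\label{expa}\\
\hat\beta-\tilde\beta&=\{H_1+o_P(1)\}\{a(\hat\theta)-a(\theta_0)\}+o_P(n^{-1/2}).\label{expb}
\end{align}

\noindent{\upshape(ii)} If (\ref{oracle}) and (\ref{flat}) hold, then (\ref{goal}) holds.

\noindent{\upshape(iii)} If (\ref{oracle}) holds, $H_1$ has full column rank, and (\ref{flat}) fails, then (\ref{goal}) fails for some sequence $\hat\theta$ satisfying C2.}

\head{Remark 1} Suppose in addition that $\partial H/\partial a$ is Lipschitz near $(a(\theta_0),b_0)$ and that $\hat b-b_0=o_P(n^{-1/6})$. The proof shows that the $o_P(1)$ in (\ref{expb}) may then be deleted. Parts (ii) and (iii) then hold with $H_1a$ in place of $a$ in (\ref{flat}), and without the rank condition.

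\head{Remark 2} As in Song's statement, (\ref{oracle}) is a hypothesis. Part (i) does not use it, and holds even if the smoothing bias of $\tilde\beta$ exceeds $n^{-1/2}$.

\medskip
The next result gives ways to check flatness. Write $m$ and $s$ for the regression functions of $W$ and $S$ on $X^\top\theta_0$ given $D=1$.

\head{Proposition 1} {\itshape Let C1, G1 and L hold, and let $X$ be bounded.

\noindent{\upshape(i)} If $\E[W\mid X,D=1]$ and $\E[S\mid X,D=1]$ depend on $X$ only through $X^\top\theta_0$, then $a(\theta)-a(\theta_0)=O(|\theta-\theta_0|^2)$.

\noindent{\upshape(ii)} If $m$ and $s$ have $C^2$ versions on $\R$ and $\varphi$ is $C^3$ near $\mu_0([0,1])$, then
\[
a(\theta)-a(\theta_0)=\Gamma(\theta-\theta_0)+O(|\theta-\theta_0|^2),
\]
where, with all functions evaluated at $X^\top\theta_0$,
\[
\Gamma=\E\Big[\big\{(S-s)(\varphi\circ m)'+\big(s\,(\varphi'\circ m)\big)'(W-m)\big\}X^\top\Bigm|D=1\Big].
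\]
In this case $a$ is flat if and only if $\Gamma=0$.}

\subsection{The Examples Revisited}

In both examples $\E[Z\mid X]$ is a polynomial of degree at most two. By (\ref{rot}) and (\ref{sphere}), $g_\theta(u)$ is a polynomial in $(u,\cos\alpha,\sin\alpha)$ for $u\in[0,1]$. Hence L holds for every kernel of bounded variation.

\subsubsection{Example 1: A Linear Functional}

Here $m(t)=t$ and $s=0$, so $\Gamma=(0,1/3)$, in agreement with (\ref{slope}). Since $W=X^\top\theta_0$, a single-index restriction on $W$ alone does not make the first step negligible.

\subsubsection{Example 2: Single-Index Matching}

Let $p(t)=(2+t)/4$. Then $m=(0,p)^\top$ and $s=p$, so $\varphi\circ m=0$ and $s\,(\varphi'\circ m)=(p/(1-p),0)$. This gives
\[
\Gamma=(0,\gamma),\qquad \gamma=\E\big[(X^{(2)})^2/(2-X^{(1)})\big]>0 .
\]
Also $H_1=-2$. Under C2 and C3, with a kernel of bounded variation, Remark 1 yields
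\[
\hat\beta-\tilde\beta=-2\gamma\,\hat\theta_2+o_P(n^{-1/2}).
\]
The matching estimator therefore inherits the first step error in this design.

There are also matching models in which the first step is negligible. Suppose that $X$ is bounded and that C1--C3, G1 and L(iii) hold. Suppose also that $P\{T=1\mid X\}$ and $\E[Y\mid X,T=0]$ are both Lipschitz functions of $U_0$. Then L(i) holds and $\E[Z\mid X]=g_0(U_0)$. By (\ref{close}) in the Appendix, which uses only C1 and the boundedness of $X$,
\[
g_\theta(U_\theta)=\E[g_0(U_0)\mid U_\theta]=g_0(U_\theta)+O(|\theta-\theta_0|).
\]
This is L(ii). Proposition 1(i) and Theorem 2 now show that (\ref{oracle}) implies (\ref{goal}).

\section{Conclusion}

Song's regularity conditions do not make an estimated index negligible. Under the assumptions of Theorem 2, the effect of the first step can be read from the population map $a$. In the smooth case of Proposition 1(ii), one should check the derivative $\Gamma$ before treating the index as known. We do not know whether Theorem 2 remains true when L(i) and L(ii) are replaced by Song's C1(ii) and G2.

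\section{Appendix: Proofs}

The letter $C$ denotes constants that do not depend on $n$ or $\theta$.

\subsection{Proof of Theorem 1}

The index $X^\top\theta$ is uniform on $[-|\theta|,|\theta|]$, the support of $X$ is the unit disk, and $D=1$. This gives C1. All variables are bounded and $\varphi$ and $H$ are linear, which gives G1. The variables $W$ and $S$ are linear in $X$, which together with (\ref{slope}) gives G2.

We prove (\ref{oracle}) and part (i) directly, without Theorem 2. Let $\theta=(\cos\alpha,\sin\alpha)^\top$, where $\alpha=\alpha_n\to0$ is nonrandom. Define $(R_i,Q_i)$ by (\ref{rot}), and set
\[
w_{ij}=\frac{K_h(\hat U_{\theta,j}-\hat U_{\theta,i})}{\sum_lK_h(\hat U_{\theta,l}-\hat U_{\theta,i})},\qquad
\bar R_i=\sum_jw_{ij}R_j,\qquad \bar Q_i=\sum_jw_{ij}Q_j .
\]
Then
\begin{equation}\label{bilinear}
\hat a(\theta)=\frac1n\sum_i(R_i\sin\alpha+Q_i\cos\alpha)(\bar R_i\cos\alpha-\bar Q_i\sin\alpha).
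\end{equation}
The weights depend only on $R_1,\dots,R_n$. The $\hat U_{\theta,i}$ are almost surely a permutation of $1/n,\dots,n/n$, so $\max_{i,j}w_{ij}\le C/(nh)$. Since $K$ has compact support, the Glivenko--Cantelli theorem gives
\[
\max_i|\bar R_i-R_i|\le Ch+4\max_i|\hat U_{\theta,i}-U_{\theta,i}|=o_P(1).
\]
Given $R_1,\dots,R_n$, the $Q_i$ are independent, centered, and bounded by one. Conditional variances therefore give
\[
\E\bar Q_i^2\le\frac{C}{nh}\to0,\qquad \frac1n\sum_iQ_i(\bar R_i-R_i)=o_P(n^{-1/2}).
\]
In particular, the terms of (\ref{bilinear}) containing $\bar Q_i$ contribute $o_P(1)\alpha$. Hence
\[
\hat a(\theta)=\Big\{\frac13+o_P(1)\Big\}\alpha+\frac1n\sum_iQ_iR_i+o_P(n^{-1/2}).
\]
Taking $\alpha=0$ proves (\ref{oracle}) with $V=\E R^2Q^2=1/15$. Taking $\alpha=n^{-1/3}$ proves (i).

For (ii), $3\E[XW]=\theta_0$, so $\hat\theta-\theta_0=O_P(k^{-1/2})$ and C2 holds. By (\ref{slope}), $a(\hat\theta)=\hat\theta_2/3+O_P(1/k)$. Assumption L was checked in Section 3.2, so (\ref{expa}) applies and gives
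\[
\hat\beta=\frac1n\sum_{i\le n}S_iW_i+\frac1k\sum_{i\le k}S_iW_i+o_P(n^{-1/2}).
\]
Both limits follow from the central limit theorem. $\blacksquare$

\subsection{Proof of Theorem 2}

Fix $M<\infty$. In this subsection and the next, order statements are uniform over $|\theta-\theta_0|\le Mn^{-1/3}$ and $u\in[0,1]$. Put $r_n=n^{-3/4}\sqrt{\log n}$. The first part of C3(ii) gives $h=o(n^{-1/6})$, and the second then gives $1/h=o(n^{1/4}/\sqrt{\log n})$. Hence
\begin{equation}\label{rates}
hn^{-1/3}+\frac{r_n}{h}=o(n^{-1/2}),\qquad \frac{n^{-1/3}}{h}\to0,\qquad \sqrt{\frac{\log n}{nh}}=o(n^{-1/3}).
\end{equation}

For a finite vector measure $\nu$ on $\R$, let $\omega(\nu,\tau)$ be the supremum of $|\nu(I)|$ over intervals $I$ of length at most $\tau$. Write $\Delta_\theta=\hat G_\theta-G_\theta$. We need one lemma, which is proved in the next subsection.

\head{Lemma 1} {\itshape Under G1(i), L(i) and L(ii):

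\noindent{\upshape(i)} $\omega(\Delta_\theta,\tau)=O_P(\sqrt{\tau\log n/n})$ for any nonrandom $\tau=\tau_n\in[n^{-1/2},1]$;

\noindent{\upshape(ii)} $\omega(\Delta_\theta-\Delta_0,1)=o_P(n^{-1/2})$.}

\medskip
Let $\|f\|_{BV}$ be the supremum norm of $f$ plus its total variation. If $J$ is an interval of length $\tau$, then
\begin{equation}\label{bv}
\Big|\int_Jf\,d\nu\Big|\le C\|f\|_{BV}\,\omega(\nu,\tau).
\end{equation}
Indeed, on $J$ each entry of $f$ is a difference of two nonnegative monotone functions bounded by $C\|f\|_{BV}$. Each such function $f_1=\int_0^\infty1\{f_1>y\}\,dy$ is a mixture of indicators of subintervals.

Write $\osc f$ for the supremum of $|f(u)-f(u')|$ over $u,u'\in[0,1]$ with $|u-u'|\le n^{-1/2}$. For every interval $I$ we have $|\nu(I+x)-\nu(I)|\le2\omega(\nu,|x|)$. Apply (\ref{bv}) to $\nu$ and to $\nu(\cdot+x)-\nu$. Since $\|K_h\|_{BV}\le C/h$, this gives
\begin{equation}\label{smooth}
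|K_h*\nu|\le\frac{C\omega(\nu,h)}{h},\qquad \osc(K_h*\nu)\le\frac{C\omega(\nu,n^{-1/2})}{h}.
\end{equation}

\medskip\noindent\textbf{Step 1: The estimator as a functional of $\hat G_\theta$.}
Each entry of $S\varphi$ is a finite sum of products, so in proving (\ref{expa}) we may take $S$ and $\varphi$ to be scalar. Put
\[
\nu_\theta=\hat G_\theta-G_0,\qquad \bar g=K_h*G_0,\qquad e_\theta=K_h*\nu_\theta .
\]
By L(ii), $\omega(\nu_\theta,\tau)\le\omega(\Delta_\theta,\tau)+C\tau n^{-1/3}$. Lemma 1(i), (\ref{rates}) and (\ref{smooth}) therefore give
\begin{equation}\label{e}
\omega(\nu_\theta,n^{-1/2})=O_P(r_n),\quad e_\theta=O_P(n^{-1/3}),\quad \osc e_\theta=o_P(n^{-1/2}).
\end{equation}

Let $\Phi(z)=\varphi(z^W/z^D)$. By C1(i) and L, $\Phi$ is $C^2$ near the compact set $\{cg_0(u):\frac12\le c\le1,\ 0\le u\le1\}$. Moreover,
\[
\bar g(u)=g_0(u)\int_0^1K_h(u-v)\,dv+O(h),
\]
and the integral lies in $[\frac12,1]$ for small $h$. So $g_\theta(u)$, $\bar g(u)$ and $\bar g(u)+e_\theta(u)$ are all within $o_P(1)$ of that set. We may therefore modify $\Phi$ outside a neighborhood of the set, and assume that it is $C^2$ with compact support.

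Let $\bar D=n^{-1}\sum_iD_i$, $\hat A(\theta)=\bar D\hat a(\theta)$, and $A(\theta)=\E[D]\,a(\theta)$. From now on integrals are over $[0,1]$. With probability tending to one,
\[
\hat A(\theta)=\int\Phi(\bar g+e_\theta)\,d(G_0^S+\nu_\theta^S),\qquad A(\theta)=\int g_\theta^S\,\Phi(g_\theta)\,du .
\]

\medskip\noindent\textbf{Step 2: Linearization.}
With $\rho_\theta=\Phi(\bar g+e_\theta)-\Phi(\bar g)$,
\begin{equation}\label{four}
\hat A(\theta)=\int\Phi(\bar g)\,dG_0^S+\int\Phi(\bar g)\,d\nu_\theta^S+\int\rho_\theta\,dG_0^S+\int\rho_\theta\,d\nu_\theta^S .
\end{equation}
We first show that the last term is negligible. By (\ref{e}), $\rho_\theta=O_P(n^{-1/3})$. By (\ref{smooth}), $\osc\bar g\le Cn^{-1/2}/h$. Since $\Phi'$ and $\Phi''$ are bounded, (\ref{rates}) and (\ref{e}) give
\[
\osc\rho_\theta\le C\osc e_\theta+C\sup_u|e_\theta|\,\osc\bar g=o_P(n^{-1/2}).
\]
Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals, and on each replace $\rho_\theta$ by one of its values. The total variation of $\nu_\theta^S$ is at most $n^{-1}\sum_i|S_i|+\E|S|=O_P(1)$. Hence
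\begin{align*}
\Big|\int\rho_\theta\,d\nu_\theta^S\Big|
&\le O_P(1)\osc\rho_\theta+\lceil\sqrt n\rceil\,\sup_u|\rho_\theta|\;\omega(\nu_\theta,n^{-1/2})\\
&=o_P(n^{-1/2})+O_P(n^{-7/12}\sqrt{\log n})=o_P(n^{-1/2}).
\end{align*}

In the third term of (\ref{four}), write $\rho_\theta=\Phi'(\bar g)e_\theta+O_P(n^{-2/3})$, and use Fubini's theorem and the symmetry of $K$. We obtain
\begin{equation}\label{linear}
\hat A(\theta)=c_n+\int\ell_n\,d\nu_\theta+o_P(n^{-1/2}),
\end{equation}
where, with $\iota$ the row vector such that $\iota z=z^S$,
\[
c_n=\int\Phi(\bar g)\,dG_0^S,\qquad \ell_n=\Phi(\bar g)\iota+K_h*\{g_0^S\Phi'(\bar g)\}.
\]
Both $c_n$ and $\ell_n$ are nonrandom and free of $\theta$.

\medskip\noindent\textbf{Step 3: Taking the difference.}
Let $\ell=\Phi(g_0)\iota+g_0^S\Phi'(g_0)$, the gradient of $z\mapsto z^S\Phi(z)$ at $g_0$. Any $f$ of bounded variation on $\R$ satisfies
\[
\|K_h*f\|_{BV}\le\|f\|_{BV},\qquad \|K_h*f-f\|_{L^1}\le Ch\|f\|_{BV}.
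\]
Applying this to $g_0$ and then to $g_0^S\Phi'(\bar g)$, we find
\begin{equation}\label{ell}
\|\ell_n\|_{BV}\le C,\qquad \int|\ell_n-\ell|\,du\le Ch,\qquad c_n=A(\theta_0)+O(h).
\end{equation}
Now subtract (\ref{linear}) at $\theta_0$ from (\ref{linear}) at $\theta$:
\begin{align*}
\hat A(\theta)-\hat A(\theta_0)
&=\int\ell_n\,d(\Delta_\theta-\Delta_0)+\int\ell_n(g_\theta-g_0)\,du+o_P(n^{-1/2})\\
&=\int\ell\,(g_\theta-g_0)\,du+O(hn^{-1/3})+o_P(n^{-1/2})\\
&=A(\theta)-A(\theta_0)+o_P(n^{-1/2}).
\end{align*}
The second line uses (\ref{bv}), (\ref{ell}), Lemma 1(ii) and L(ii). The third uses (\ref{rates}) and Taylor's theorem, whose remainder is $O(n^{-2/3})$ by L(ii).

Since $A(\theta)-A(\theta_0)=O(n^{-1/3})$ and $\bar D-\E D=O_P(n^{-1/2})$, division by $\bar D$ gives the same expansion for $\hat a$ and $a$. As $M$ is arbitrary, C2 yields (\ref{expa}).

\medskip\noindent\textbf{Step 4: From $\hat a$ to $\hat\beta$.}
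By (\ref{bv}), (\ref{ell}), L(ii), and Lemma 1(i) with $\tau=1$, the integral in (\ref{linear}) is $O_P(n^{-1/3})$. Thus $\hat a(\hat\theta)$ and $\hat a(\theta_0)$ both equal $a(\theta_0)+O_P(h)$. The mean value theorem, applied to each coordinate of $H(\cdot,\hat b)$, turns (\ref{expa}) into (\ref{expb}). Under the conditions of Remark 1, the $o_P(1)$ in (\ref{expb}) is $o_P(n^{-1/6})$. It multiplies a term of order $O_P(n^{-1/3})$, so it can be deleted.

If (\ref{flat}) holds, C2 gives $a(\hat\theta)-a(\theta_0)=o_P(n^{-1/2})$. This proves (ii).

If (\ref{flat}) fails, there are $c>0$ and points $\theta^{(j)}\to\theta_0$, different from $\theta_0$, with
\[
|a(\theta^{(j)})-a(\theta_0)|\ge c|\theta^{(j)}-\theta_0|^{3/2}.
\]
We may assume that $n_j=\lceil|\theta^{(j)}-\theta_0|^{-3}\rceil$ is strictly increasing. Set $\hat\theta=\theta^{(j)}$ when $n=n_j$, and $\hat\theta=\theta_0$ otherwise. Then C2 holds, and $d_j=\sqrt{n_j}\{a(\theta^{(j)})-a(\theta_0)\}$ satisfies $|d_j|\ge c$. Along a subsequence, either $|d_j|\to\infty$ or $d_j\to d_*\ne0$. In the first case, (\ref{expb}) and the rank condition show that $\sqrt n(\hat\beta-\beta_0)$ is not tight. In the second, it converges along the subsequence to $N(H_1d_*,V)$, and $H_1d_*\neq0$. This proves (iii). The same argument with $H_1a$ in place of $a$ completes Remark 1. $\blacksquare$

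\subsection{A Bahadur Representation and the Proof of Lemma 1}

Let $\mathcal B$ be the class of slabs $\{x:x^\top\vartheta\in I\}$, where $\vartheta\in\R^d$ and $I$ is an interval, possibly unbounded or a single point. Write $P_n$ for the empirical measure and $1_B$ for $1\{X\in B\}$. A slab is an intersection of two half-spaces, so $\mathcal B$ is a VC class. We use the following standard facts from van der Vaart and Wellner (1996, Sections 2.2, 2.3, 2.5, 2.6 and Theorem 2.14.1).

\smallskip\noindent(a) If $\E\xi^2<\infty$, then $\{\xi1_B:B\in\mathcal B\}$ is a Donsker class, and
\[
\E\sup_{B}|(P_n-P)\xi1_B|=O(n^{-1/2}).
\]
By asymptotic equicontinuity, for any $\eta_n\to0$,
\[
\sup_{P(B\triangle B')\le\eta_n}|(P_n-P)\xi(1_B-1_{B'})|=o_P(n^{-1/2}).
\]

\smallskip\noindent(b) The class $\mathcal B$ picks out at most $Cn^C$ subsets of any $n$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore give, for $n\geq2$ and any $\tau>0$,
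\[
\E\sup_{P(B)\le\tau}|(P_n-P)\xi1_B|\le C\sqrt{\frac{\log n}{n}}\,\Big(\E\sup_{P(B)\le\tau}P_n\xi^21_B\Big)^{1/2}.
\]

\head{Proof of Lemma 1} Let $\xi$ be the constant $1$ or an entry of $Z$. By G1(i), $P\xi^21_B\le CP(B)$, and (a) applies to $\xi^2$. The last expectation in (b) is thus at most $C(\tau+n^{-1/2})$. Hence
\begin{equation}\label{local}
\sup_{P(B)\le\tau}|(P_n-P)\xi1_B|=O_P\big(\sqrt{\tau\log n/n}\big)\qquad\text{for }\tau\ge n^{-1/2}.
\end{equation}

For $u\in[0,1]$, let $t=\inf\{y:\hat F_\theta(y)>u\}$, with $\inf\emptyset=\infty$. Put
\[
B=B_{\theta,u}=\{x:x^\top\theta<t\},\qquad v=P(B).
\]
Then $\hat U_{\theta,i}\le u$ if and only if $X_i\in B$, even when there are ties. Also
\[
0\le u-P_n(B)\le P_n\{x:x^\top\theta=t\}=O_P(r_n),
\]
by (\ref{local}), because this hyperplane is a slab of probability zero. By (a),
\begin{equation}\label{vu}
v-u=-(P_n-P)1_B+O_P(r_n)=O_P(n^{-1/2}).
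\end{equation}
The events $\{X\in B\}$ and $\{U_\theta\le v\}$ are nested and have the same probability, so $PZ1_B=\int_0^vg_\theta$. Between $u$ and $v$ we have $g_\theta=g_0(u)+O_P(n^{-1/3})$, by L(i) and L(ii). Therefore
\begin{equation}\label{bahadur}
\begin{split}
\Delta_\theta([0,u])&=(P_n-P)Z1_{B_{\theta,u}}+\int_u^vg_\theta\\
&=(P_n-P)Z1_{B_{\theta,u}}-g_0(u)(P_n-P)1_{B_{\theta,u}}+O_P(r_n).
\end{split}
\end{equation}

(i) Let $0\le u<u'\le1$ with $u'-u\le2\tau$. The set $B_{\theta,u'}\setminus B_{\theta,u}$ is a slab, and by (\ref{vu}) its probability is $O_P(\tau)$. Thus (\ref{bahadur}), (\ref{local}), (a) and L(i) give
\[
\Delta_\theta((u,u'])=O_P\big(\sqrt{\tau\log n/n}+\tau n^{-1/2}+r_n\big)=O_P\big(\sqrt{\tau\log n/n}\big).
\]
The measure $\Delta_\theta$ is carried by $(0,1]$. So its value on any interval of length at most $\tau$ is a limit of such values.

(ii) As $\theta\to\theta_0$, $F_\theta\to F_0$ uniformly, because $X^\top\theta\to X^\top\theta_0$ and $F_0$ is continuous. Hence $U_\theta\to U_0$ pointwise. For each $\eta>0$, (\ref{vu}) gives
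\[
P(B_{\theta,u}\triangle B_{\theta_0,u})\le P\{|U_\theta-U_0|>\eta\}+2\eta+O_P(n^{-1/2}).
\]
The left side is therefore $o_P(1)$. By (\ref{bahadur}) and (a), $(\Delta_\theta-\Delta_0)([0,u])=o_P(n^{-1/2})$. Differences and limits extend this to all intervals. $\blacksquare$

\subsection{Proof of Proposition 1}

Write $\eta=|\theta-\theta_0|$. The two parts of C1 together bound the unconditional density of $X^\top\theta_0$, so $F_0$ is Lipschitz. Since $X$ is bounded, $F_0(t-C\eta)\le F_\theta(t)\le F_0(t+C\eta)$. Consequently
\begin{equation}\label{close}
|U_\theta-U_0|\le C\eta .
\end{equation}
In case (i), take the Lipschitz versions $m=(g_0^W/g_0^D)\circ F_0$ and $s=(g_0^S/g_0^D)\circ F_0$. In case (ii), take the given $C^2$ versions. We add to the moment function the correction term of Newey (1994):
\[
\psi(t)=S\varphi(m(t))+s(t)\varphi'(m(t))\{W-m(t)\}.
\]
Set $t=X^\top\theta$. If $(\sigma,\mu)$ is within $C\eta$ of $(s(t),m(t))$, Taylor's theorem gives
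\begin{equation}\label{taylor}
\sigma\varphi(m(t))+s(t)\varphi'(m(t))\{\mu-m(t)\}=\sigma\varphi(\mu)+O(\eta^2).
\end{equation}
By C1(i), L and (\ref{close}), this applies to $(\sigma,\mu)=\E[(S,W)\mid U_\theta,D=1]$. The variables $U_\theta$ and $X^\top\theta$ generate the same $\sigma$-field up to null sets. Taking expectations given $D=1$, we obtain
\begin{equation}\label{orth}
\E[\psi(X^\top\theta)\mid D=1]=a(\theta)+O(\eta^2).
\end{equation}

(i) Here (\ref{taylor}) also applies to $(\sigma,\mu)=\E[(S,W)\mid X,D=1]$, which equals $(s,m)(X^\top\theta_0)$. So the left side of (\ref{orth}) is also $a(\theta_0)+O(\eta^2)$.

(ii) Near the support of $X^\top\theta_0$ we have $|\psi''|\le C(1+|S|+|W|)$ and
\[
\psi'=(S-s)(\varphi\circ m)'+\big(s\,(\varphi'\circ m)\big)'(W-m).
\]
Since $\E[\psi(X^\top\theta_0)\mid D=1]=a(\theta_0)$, expanding the left side of (\ref{orth}) at $\theta_0$ gives the result. $\blacksquare$

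\begin{thebibliography}{99}

\bibitem{Ba} Bahadur, R. R. (1966). A note on quantiles in large samples. \emph{Ann. Math. Statist.} 37, 577--580.

\bibitem{Bh} Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. \emph{Ann. Statist.} 2, 1034--1039.

\bibitem{EJL} Escanciano, J. C., D. Jacho-Ch\'avez and A. Lewbel (2014). Uniform convergence of weighted sums of non and semiparametric residuals for estimation and testing. \emph{J. Econometrics} 178, 426--443.

\bibitem{EP} Escanciano, J. C. and T. P\'erez-Izquierdo (2023). Automatic locally robust GMM with machine-learning-generated regressors. arXiv:2301.10643, revised March 2026.

\bibitem{HR} Hahn, J. and G. Ridder (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81, 315--340.

\bibitem{KP} Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.

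\bibitem{MRS1} Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40, 1132--1170.

\bibitem{MRS2} Mammen, E., C. Rothe and M. Schienle (2016). Semiparametric estimation with generated covariates. \emph{Econometric Theory} 32, 1140--1177.

\bibitem{Na} Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory Probab. Appl.} 10, 186--190.

\bibitem{N1} Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

\bibitem{N2} Newey, W. K. (2009). Two-step series estimation of sample selection models. \emph{Econometrics J.} 12, S217--S229.

\bibitem{S1} Song, K. (2012). On the smoothness of conditional expectation functionals. \emph{Statist. Probab. Lett.} 82.

\bibitem{S2} Song, K. (2013). Semiparametric models with single-index nuisance parameters. arXiv:1307.5806.

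\bibitem{St} Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Ann. Probab.} 10, 86--107.

\bibitem{VW} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem{Y} Yang, S.-S. (1981). Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function. \emph{J. Amer. Statist. Assoc.} 76, 658--662.

\end{thebibliography}

\end{document}
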